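# Trading Precision for Communication Rounds in Federated Learning over Mobile Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile devices shorten federated learning (FL) by computing at low precision and by taking many local steps between uploads. Low precision is usually thought to cost only a floor on the final error. We show that it also limits how much communication local computing can replace. Consider a fixed number of devices with arbitrary convex Lipschitz losses in dimension $d$, a target accuracy $\epsilon$, and local evaluations with worst-case error $\delta\le\epsilon/1000$. With polynomially many evaluations per round, the optimal number of rounds over all randomized algorithms is $\min\{1/\epsilon,\ \sqrt d+d\delta/\epsilon\}$, up to logarithmic factors. At high accuracy, each bit of precision beyond that of the target therefore halves the number of rounds, from $d$ down to $\sqrt d$. At the lowest workable precision, one evaluation per round minimizes the service delay up to logarithmic factors, whatever the ratio of computing delay to latency. The lower bound allows messages of any length. The matching algorithm reduces a duality gap smoothed by Gaussian noise on both its primal and dual sides.

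## I. Introduction

The service delay of FL is the number of rounds times the duration of a round, which is spent computing and communicating. Two common ways to shorten it are low-precision arithmetic on the device and several local steps per round [2]. Chen et al. [1] argue that these choices should be made together, and they optimize them for a quantized version of FedAvg. In their analysis, weight precision determines how close training gets to the optimum but does not change the convergence rate.

An analysis of one algorithm leaves the underlying question open: **at a given precision, how many rounds can local computing save?** We answer it for convex losses, with no assumption that the devices hold similar data. For a fixed number of devices, the optimal number of rounds is
$$\widetilde\Theta\Big(\min\Big\{\frac1\epsilon,\ \sqrt d+d\,\frac\delta\epsilon\Big\}\Big).\tag{1}$$

The term $d\delta/\epsilon$ cannot be seen by counting gradient evaluations. The subgradient and cutting-plane methods keep their optimal counts as soon as $\delta$ is a small multiple of $\epsilon$. Further precision does little for them, yet it reduces the optimal number of rounds by a factor of up to $\sqrt d$. Our contributions are the following.

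- We prove the lower bound in (1) for all randomized protocols and any number of devices. It is nearly linear in $d$ when $\delta=\Theta(\epsilon)$ and $\epsilon\le1/d$.
- We give a matching algorithm for a fixed number of devices. It needs only $\widetilde O(\sqrt d)$ rounds even when each evaluation has error $\epsilon/\sqrt d$.
- We determine the minimum service delay for high-accuracy training at the lowest precision, and at every precision when latency dominates.

Section II gives the model. Sections III and IV present the two bounds, and Section V applies them to the service delay. Section VI reviews related work and Section VII concludes. The two theorems are proved in the appendices.

## II. Federated Learning with Finite-Precision Local Computing

### A. FL Framework

A server and $N\ge2$ devices solve
$$\min_{w\in\mathbb B}F(w)=\frac1N\sum_{n=1}^NF_n(w).$$
Here $\mathbb B$ is the Euclidean unit ball of $\mathbb R^d$, and each $F_n$ is convex and 1-Lipschitz on $\mathbb B$. Let $w^*$ be a minimizer, let $F^*=F(w^*)$, and let $0<\epsilon\le1/2$. We describe finite precision by the usual inexact first-order oracle (cf. [9]).

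**Definition 1 ($\delta$-oracle).** An evaluation of $F_n$ at $w\in\mathbb B$ returns an affine function $\ell$, with slope of norm at most one, such that
$$\ell\le F_n\ \text{on }\mathbb B,\qquad \ell(w)\ge F_n(w)-\delta.$$
Any such answer is allowed, and the choice may change from call to call.

For example, the tangent plane at weights that were rounded within $\mathbb B$ by a distance $r$ is a valid answer with $\delta=2r$. Rounding its value and slope by $r$, and lowering it accordingly, adds $O(r)$. Since $\mathbb B$ has an $r$-net of size $(3/r)^d$, using $q$ bits per parameter gives $\delta=O(2^{-q})$.

The condition $\delta=O(\epsilon)$ is necessary. If $\delta\ge4\epsilon$, the constant $-2\epsilon$ is a valid answer for both losses $\pm2\epsilon w_1$, which have no common $\epsilon$-minimizer. We call $\log_2(\epsilon/\delta)$ the number of *guard bits*.

In each round the server broadcasts a message. Each device then makes at most $H$ adaptive evaluations and uploads an arbitrary message. All parties share randomness. Let $R^*(\epsilon,\delta,H)$ be the least number of rounds after which the server can output $\hat w\in\mathbb B$ with $F(\hat w)\le F^*+\epsilon$, with probability at least $2/3$, for all losses and all $\delta$-oracles.

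### B. The Service Delay

A device never needs to upload more than its oracle answers, because the server can recompute everything else. Let $t_1$ be the time to make one evaluation and upload its answer, and let $t_0$ be the fixed latency of a round. As in [1], broadcasting and server computation are free. We also do not charge for arithmetic outside the oracle. The service delay of $R$ rounds is
$$T_{tot}=R\,(Ht_1+t_0).$$
Tildes hide powers of $\log(Nd/\epsilon)$, and also of $\log(2+t_0/t_1)$ in statements about delay.

## III. Impact of Precision on the Number of Rounds

**Theorem 1 (Lower bound).** Let $N\ge2$, $H\ge1$, $0\le\delta\le\epsilon$, and $\theta^2=\frac4d\ln(3NHd^2)$. Then
$$R^*(\epsilon,\delta,H)\ \ge\ \Big\lfloor\min\Big\{\frac1{63\epsilon},\ \max\Big\{\frac1{8\theta},\ \frac{\delta}{35\,\epsilon\,\theta^2}\Big\}\Big\}\Big\rfloor.$$

*Proof.* See Appendix A. ∎

The hard losses hide a path of $J$ random orthogonal steps, and each round uncovers one step. To hide the remaining steps from an exact oracle, the construction must pay for each of them separately. This limits $J$ to about $\sqrt d$.

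An inexact oracle can ignore the remaining steps as long as their combined effect on a query is below $\delta$. We arrange for this effect to be a random walk with negative drift. Its maximum is about $\epsilon J/d$, regardless of the query, so $J$ can be about $d\delta/\epsilon$.

## IV. Minimizing the Number of Rounds

### A. A Smoothed Duality Gap

Put $D=Nd$ and $\lambda=\epsilon/(2N)$. We regularize the losses as
$$f_n(x)=\min_{u\in\mathbb B}\Big\{\frac{F_n(u)}N+\frac\lambda2\|u\|^2+\frac1{2\lambda}\|x-u\|^2\Big\}.\tag{2}$$
For $x=(x_1,\dots,x_N)\in\mathbb R^D$, let $f(x)=\sum_nf_n(x_n)$, with convex conjugate $f^*$. For pairs $p=(x,y)$ and $p'=(x',y')$, write
$$\varphi(p)=f(x)+f^*(y),\qquad \pi(p)=\langle x,y\rangle,\qquad [p,p']=\langle x,y'\rangle+\langle x',y\rangle.$$
Then $\varphi\ge\pi$, and $\pi(p+p')=\pi(p)+\pi(p')+[p,p']$.

Let $\mathcal L=\{x_1=\dots=x_N\}$ and $\mathcal M=\mathcal L\times\mathcal L^\perp$. On $\mathcal M$ we have $\pi=0$, and $\varphi$ is the duality gap. A pair $p$ lies in $\mathcal M$ exactly when $[p,p']=0$ for all $p'\in\mathcal M$.

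The parameters of the algorithm are
$$L=C_0\ln\frac{2D}\epsilon,\qquad \kappa=L^{-1/2},\qquad \gamma=DL^{\nu+2},\qquad \Delta=\sqrt\gamma+32\gamma\frac\delta\epsilon,$$
where $C_0$ is a large absolute constant and $\nu$ is the absolute constant in (6).

Let $Z=\xi z$, where $z$ is standard Gaussian in $\mathbb R^D$ and $\xi$ is independent with $\Pr(\xi>t)=t^{-L}$ for $t\ge1$. Let $Z'$ be an independent copy of $Z$. For an invertible matrix $A$ with one diagonal block per device, define
$$\Phi_\sigma(p,A)=\mathbb E\big[f(x+\sigma AZ)+f^*(y+\sigma A^{-\top}Z')\big].\tag{3}$$

The server maintains $(p,A,\Gamma)$ with
$$p\in\mathcal M,\qquad \Phi_\sigma(p,A)\le\Gamma,\qquad \sigma^2=\Gamma/\gamma.\tag{4}$$
Each stage begins with a change of variables that makes $p=0$, $A=I$ and $\sigma=1$. In these coordinates we write $\Phi=\Phi_1$, so that $\Phi(0,I)\le\gamma$. The stage lowers this bound to $\gamma-\Delta$.

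### B. The Algorithm

A *column* is a triple $(a,A,c)$ with $\Phi(a,A)\le c$, where $a$ need not lie in $\mathcal M$. The *price set* is
$$\mathcal S=\{p'\in\mathcal M:\ c-[p',a]\ge\gamma-\Delta\ \text{ for every column found in this stage}\}.$$
Once $\mathcal S$ is empty, some mixture of columns lies in $\mathcal M$ and has value below $\gamma-\Delta$.

In one round, sampling gives the server a column for every point of a *tube*
$$\mathcal T(p_1,\rho)=\{(tp_1+u,A):\ |t|\le\kappa/\rho,\ \|u\|\le2\kappa,\ \|A-I\|_F\le\kappa\}.$$
A few tubes shrink the diameter of $\mathcal S$ to $\widetilde O(\Delta)$. A splitting method then empties it in $\widetilde O(\Delta^2/\gamma)$ rounds.

**Algorithm 1: FL by smoothed gap reduction.** The constant $C_1$ is given by Lemma 6.

1. Set $p=0$, $A=\sqrt\lambda I$ and $\Gamma=4N/\lambda$.
2. While $\Gamma>\epsilon/2$, run the following stage. Skip to (d) as soon as $\mathcal S$ is empty.
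   - (a) Change variables, learn $\mathcal T(0,1)$, and set $\rho=C_1\gamma/\kappa$.
   - (b) Repeat $\lceil\log_2\gamma\rceil$ times: choose $p_1\in\mathcal S$, learn $\mathcal T(p_1,\rho)$, and set $\rho\leftarrow\rho/2+C_1\Delta/\kappa$.
   - (c) Choose $(x,y)\in\mathcal S$ and set $s_1=x+y$. For $t=1,\dots,\lceil\rho^2/\gamma\rceil$, obtain the pair $(x^t,y^t)$ and the column of Lemma 7 at $s_t$. Let $s_{t+1}$ be the reflection of $x^t-y^t$ across $\mathcal L$.
   - (d) Mix the columns into a new $(p,A)$, and set $\Gamma\leftarrow(1-\Delta/\gamma)\Gamma$.
3. Output the projection onto $\mathbb B$ of the common block of $x$.

**Theorem 2 (Upper bound).** There is a polynomial $H_0=H_0(N,d,1/\epsilon)$ such that, for $0\le\delta\le\epsilon/1000$,
$$R^*(\epsilon,\delta,H_0)\ \le\ \min\Big\{\Big\lceil\frac1\epsilon\Big\rceil,\ \widetilde O\Big(\sqrt{Nd}+Nd\,\frac\delta\epsilon\Big)\Big\}.$$
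Algorithm 1 attains the second bound.

*Proof.* See Appendix B. ∎

The oracle error is paid once per stage, so a stage must make progress larger than that error. Lower precision thus forces longer stages. The cost of a stage is quadratic in its progress $\Delta$, and there are about $\gamma/\Delta$ stages. This gives about $\Delta$ rounds in total.

## V. Consequences for the Service Delay

Fix $N$, and let $\bar R=\min\{1/\epsilon,\sqrt d+d\delta/\epsilon\}$. The two theorems together give (1).

**Corollary 1.** If $\delta\le\epsilon/1000$ and $H_0\le H\le\mathrm{poly}(d/\epsilon)$, then $R^*(\epsilon,\delta,H)=\widetilde\Theta(\bar R)$.

For $\epsilon\le1/d$, the dependence on precision is as follows.

| Guard bits $g$ | Optimal number of rounds |
|---|---|
| constant | $\widetilde\Theta(d)$ |
| up to $\frac12\log_2d$ | $\widetilde\Theta(2^{-g}d)$ |
| more, including exact evaluation | $\widetilde\Theta(\sqrt d)$ |

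**Corollary 2.** Let $\delta\le\epsilon/1000$. Every protocol has $T_{tot}=\widetilde\Omega(\bar R(t_0+t_1))$. This bound is attained up to logarithmic factors in two cases:

1. when $\delta=\Theta(\epsilon)$ and $\epsilon\le1/d$, for every ratio $t_0/t_1$, by a protocol with $H=1$;
2. when $t_0\ge H_0t_1$, at every precision.

*Proof.* If $H\ge d(1+t_0/t_1)$, one round already takes time $d(t_0+t_1)\ge\bar R(t_0+t_1)/2$. For smaller $H$, apply Theorem 1. Case 2 follows from Theorem 2.

For case 1, run the center-of-gravity method [24] on the average $\ell_t$ of the answers at the query $w_t$. A zero slope means that $w_t$ is $\delta$-optimal. Otherwise, within $O(d\log(1/\epsilon))$ rounds, some cut removes a point $w$ of $(1-\frac\epsilon4)w^*+\frac\epsilon4\mathbb B$. For that cut,
$$\ell_t(w_t)\le\ell_t(w)\le F(w)\le F^*+\epsilon/2.$$
Hence the query with the smallest $\ell_t(w_t)$ is $(\epsilon/2+\delta)$-optimal. ∎

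In the delay model of [1], the time per evaluation grows linearly with the number of bits. Here the optimal number of rounds falls exponentially. When latency dominates, the first $\frac12\log_2d$ guard bits are therefore worth their cost, even though the target accuracy does not need them.

## VI. Related Work

Analyses of low-precision training mainly study the error that rounding adds to a given method [1], [3], [4], [25]. Devolder, Glineur and Nesterov [9] show that fast first-order methods for smooth problems must accumulate oracle error. Their tradeoff is sequential and dimension-free. Ours concerns rounds, and it occurs in a problem class whose sequential complexity is unaffected by the error.

Arjevani and Shamir [5] prove an $\Omega(1/\epsilon)$ round bound for a restricted class of algorithms, and Lan, Lee and Zhou [10] attain that rate. Woodworth and Srebro [6] cover randomized algorithms in dimension $\widetilde O(\epsilon^{-3})$, which corresponds to about $d^{1/3}$ rounds. For non-adaptive parallel queries to an exact oracle, Bubeck et al. [8] improve Nemirovski's $d^{1/3}$ bound [7] to $\widetilde\Omega(\sqrt d)$.

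Our construction borrows the alternating chain of [5], [6], the staggered offsets of [7], and the idea of a shielding wall from [8]. Its new ingredient is a wall whose curvature varies along cumulative primal and dual paths. This keeps the error needed for hiding independent of the query.

Cutting-plane protocols use $\widetilde O(d)$ rounds [11]. The rate $\sqrt d$ is familiar from interior-point methods [13], [14], which have also been used for distributed linear programs [12]. The contribution of (1) is the dependence on $\delta$. Barriers for general convex sets are evaluated by sampling, and the standard analysis of approximately log-concave sampling tolerates errors of order $\epsilon/d$ [15]. Algorithm 1 keeps the square-root rate up to $\epsilon/\sqrt d$. Theorem 1 shows that this tolerance is optimal up to logarithmic factors at high accuracy.

The algorithm builds on column generation [16], Peaceman–Rachford splitting [17], and Gaussian reweighting as in [8]. Its one deep external ingredient is the $MM^*$ estimate for non-symmetric convex bodies, due to Bizeul and Klartag [18] and based in part on Milman's mean-width bound [19].

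## VII. Conclusion and Future Work

We have determined, up to logarithmic factors, how the optimal number of rounds in convex FL depends on the precision of local computing. Precision beyond the target accuracy is what allows local steps to improve on the classical round counts.

The result has three limits. First, the lower bound uses worst-case errors that vary between rounds, so a particular rounding rule may behave better. Second, the bounds match for fixed $N$, and the optimal dependence on $N$ remains open. Third, $H_0$ is a large polynomial, so Algorithm 1 is not a practical method. We have not determined the minimum service delay at high precision when $1\ll t_0/t_1\ll H_0$.

## Appendix A: Proof of Theorem 1

### A. Additional Notation

Let $J$ be the claimed bound, and assume $J\ge1$. In both branches of the maximum, $\theta^2J\le1/16$. In particular, $J\le d/2$.

Draw uniformly random orthonormal vectors $v_1,\dots,v_J$. For $\|x\|\le\sqrt J$, write $x_0=1$ and $x_s=\langle v_s,x\rangle$ for $s\ge1$. For $0\le t\le J$ and a type $\iota\in\{0,1\}$, put
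$$m_t=\sum_{s=1}^tv_s,\qquad P^\iota_t(x)=\sum_{1\le s\le t,\ s\equiv\iota\ (\mathrm{mod}\ 2)}(x_{s-1}-x_s).$$

For probability vectors $\alpha,\beta$ on $\{0,\dots,J\}$, let $a=\sum_t\alpha_tt/J$, $b=\sum_t\beta_tt/J$ and $m=\sum_t\alpha_tm_t$. Define
$$G_\iota(x,\alpha,\beta)=\sum_t\beta_tP_t^\iota(x)+\frac{2-b}{2-a}\|x-m\|^2+\frac{a-b}{16},\qquad \phi_\iota(x)=\min_\alpha\max_\beta G_\iota(x,\alpha,\beta).$$
The middle term is a square divided by a positive affine function of $\alpha$. So $G_\iota$ is jointly convex in $(x,\alpha)$ and affine in $\beta$, and $\phi_\iota$ is convex. Also $\|\nabla_xG_\iota\|\le9\sqrt J$, so $\phi_\iota$ is $9\sqrt J$-Lipschitz.

Taking $\alpha$ to be the point mass at $J$ gives $\phi_\iota(m_J)\le1/16$. Taking $\beta$ to be that point mass, and using $P^0_J+P^1_J=1-x_J$, gives $\frac12(\phi_0+\phi_1)(x)\ge\frac12(1-x_J)-\frac1{16}$. Therefore
$$x_J\le\tfrac14\quad\Longrightarrow\quad\tfrac12(\phi_0+\phi_1)(x)-\tfrac12(\phi_0+\phi_1)(m_J)\ge\tfrac14.\tag{5}$$

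Set $\eta=0$ if $J\le1/(8\theta)$, and $\eta=\theta^2J$ otherwise. Let $j\equiv\iota\pmod 2$. Let $(\alpha,\beta)$ be the minimum-norm saddle point of $G_\iota(x,\cdot,\cdot)$ when both vectors are restricted to $\{0,\dots,j\}$. The *level-$j$ answer* at $x$ is
$$\ell(u)=G_\iota(x,\alpha,\beta)+\langle\nabla_xG_\iota(x,\alpha,\beta),u-x\rangle-4\eta.$$
It depends only on $x$ and $v_1,\dots,v_j$.

Let $x^\perp$ be the component of $x$ orthogonal to $v_1,\dots,v_j$. Call $x$ *$j$-typical* if, for all $1\le k\le J-j$,
$$\langle x,m_{j+k}-m_j\rangle\le\theta\sqrt k\,\|x^\perp\|,\qquad P^\iota_{j+k}(x)-P^\iota_j(x)\le\theta\sqrt k\,\|x^\perp\|.$$

### B. Key Lemma

**Lemma 1.** At a $j$-typical point $x$, the level-$j$ answer satisfies $\ell\le\phi_\iota$ and $\ell(x)\ge\phi_\iota(x)-5\eta$.

*Proof.* Write $G=G_\iota$, $r=\|x-m\|\ge\|x^\perp\|$, and $\omega=(2-b)/(2-a)\le2$. Since $m$ is orthogonal to $m_{j+k}-m_j$, at the restricted saddle point we have
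$$\partial_{\alpha_j}G-\partial_{\alpha_{j+k}}G\le2\omega\theta\sqrt k\,r-\frac kJ\Big(\frac{\omega r^2}2+\frac1{16}\Big),$$
$$\partial_{\beta_{j+k}}G-\partial_{\beta_j}G\le\theta\sqrt k\,r-\frac kJ\Big(\frac{r^2}2+\frac1{16}\Big).$$
Dropping $1/16$ and maximizing over $\sqrt k\,r$ bounds the right sides by $4\theta^2J$ and $\theta^2J/2$. If $J\le1/(8\theta)$, both are nonpositive, because $\omega r^2/2+1/16\ge2r\sqrt{\omega/32}$, and likewise with $\omega$ replaced by $1$. In all cases they are at most $4\eta$ and $\eta$, respectively.

Together with optimality on $\{0,\dots,j\}$, this gives, for all probability vectors $\alpha',\beta'$,
$$\langle\nabla_\alpha G,\alpha'-\alpha\rangle\ge-4\eta,\qquad G(x,\alpha,\beta')\le G(x,\alpha,\beta)+\eta.$$
By joint convexity, the first inequality yields $\phi_\iota(u)\ge\min_{\alpha'}G(u,\alpha',\beta)\ge\ell(u)$. The second yields $\phi_\iota(x)\le\ell(x)+5\eta$. ∎

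### C. Main Result

For each type $\iota$, give $\lfloor N/2\rfloor$ devices the loss $7\epsilon\,\phi_\iota(\sqrt Jw)$. A remaining device gets the zero loss. These losses are 1-Lipschitz because $63\epsilon J\le1$. After scaling, the error in Lemma 1 is $35\epsilon\eta\le\delta$.

Consider a protocol with at most $J-1$ rounds. In an idealized run, a device of type $\iota$ receives level-$j$ answers throughout round $i$, where $j\in\{i-1,i\}$ and $j\equiv\iota\pmod2$. By induction, its queries in that round depend only on $v_1,\dots,v_j$ and the shared randomness. The output depends only on $v_1,\dots,v_{J-1}$ and that randomness.

Because $j\equiv\iota$, each typicality condition tests $x$ against a signed sum of at most $k$ of the vectors $v_{j+1},\dots,v_J$. Given $v_1,\dots,v_j$, the direction of that sum is uniform in a space of dimension at least $d/2$. By the spherical cap bound [23], the condition fails with probability at most $e^{-d\theta^2/4}$. The same bound applies to the condition $x_J\le\theta\sqrt J\le1/4$ for the scaled output.

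There are at most $2NHJ^2+1\le NHd^2$ conditions, so all of them hold with probability at least $2/3$.

The actual oracle gives the level-$j$ answer at typical points and an exact answer elsewhere. By Lemma 1 it is a $\delta$-oracle. When all conditions hold, the actual and idealized runs coincide. By (5), the output then has error at least $\frac23\cdot\frac{7\epsilon}4>\epsilon$. By averaging, some fixed choice of $v_1,\dots,v_J$ makes the protocol fail with probability at least $2/3$. ∎

## Appendix B: Proof of Theorem 2

### A. Additional Notation

The letter $C$ denotes absolute constants. Increasing $\delta$ if necessary, we assume $\delta\ge\epsilon/(1000D)$. "Polynomial" means polynomial in $D/\epsilon$. Note that $\sqrt\gamma\le\Delta<\gamma/8$.

**The external estimate.** The $MM^*$ bound [18], [19] states the following. There are absolute constants $C,\nu$ such that every convex body $\mathcal K\subset\mathbb R^d$ has an interior point $x$ and an invertible matrix $A$ with
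$$\mathbb E\|Az\|_{\mathcal K-x}\cdot\mathbb E\,h_{\mathcal K-x}(A^{-\top}z)\le Cd\ln^\nu(2d).\tag{6}$$
Here $z$ is standard Gaussian, $\|\cdot\|_{\mathcal K-x}$ is the gauge, and $h_{\mathcal K-x}$ is the support function.

**The noise.** For convex $\psi$, the quantity $\mathbb E\psi(x+AZ)$ depends on $A$ only through $AA^\top$. By Jensen's inequality, it is nondecreasing in $AA^\top$.

For the smooth functions used below, put $k(t)=\mathbb E\psi(x+tAz)$. The law of $\xi$ gives $\mathbb E[\xi k'(\xi)]=L(\mathbb Ek(\xi)-k(1))$. Since $k(1)\ge\psi(x)$,
$$\mathbb E\langle\nabla\psi(x+AZ),AZ\rangle\le L\big(\mathbb E\psi(x+AZ)-\psi(x)\big).\tag{7}$$

**The change of variables.** Conjugating (2) gives
$$f_n^*(y)=\max_{u\in\mathbb B}\Big\{\langle y,u\rangle-\frac{F_n(u)}N-\frac\lambda2\|u\|^2\Big\}+\frac\lambda2\|y\|^2.\tag{8}$$
Thus $f$ and $f^*$ are both $2/\lambda$-smooth and $\lambda/2$-strongly convex. Strong convexity and (4) imply $\|A\|^2,\|A^{-1}\|^2\le4\gamma/\lambda$.

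At a state with $p=(x^0,y^0)$, replace $f(x)$ by
$$\sigma^{-2}\big(f(x^0+\sigma Ax)-\langle y^0,\sigma Ax\rangle\big),$$
and replace $\mathcal L$ by $A^{-1}\mathcal L$. The new function still separates over devices. On $\mathcal M$, smoothed gaps are only divided by $\sigma^2$. The new $f$ and $f^*$ are $K$-smooth, with $K=8\gamma/\lambda^2$. Since $\varphi-\pi$ is smooth, nonnegative and at most $\gamma$ at $0$, we also have $\|\nabla\varphi(0)\|^2\le2(K+1)\gamma$. Lemmas 5–7 use these coordinates.

**Rare events.** Call a random variable *tame* if its second moment is at most $K^C$. Values and derivatives of $\varphi$ at $K^C$-bounded affine images of $(Z,Z')$ are tame. We choose $C_0$ so large that $K^Ce^{-L/4}\le1$ for the finitely many constants involved.

Suppose $Q\ge0$ is tame, $\zeta\ge0$, $\mathbb E\zeta^4\le C$ and $\Pr(\zeta>b)\le Ce^{-L}$. Hölder's inequality then gives
$$\mathbb E[Q\zeta]\le b\,\mathbb EQ+1.\tag{9}$$
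We use (9) in two cases:

- $\zeta=|\langle v,Z\rangle\langle v,Z'\rangle|$ for a unit vector $v$, with $b=CL$;
- $\zeta$ is the likelihood ratio, given $\xi$ and $\xi'$, of shifting $(Z,Z')$ by a vector of norm at most $2\kappa$, with $b=C$.

### B. Key Lemmas

The first lemma is the aggregation step of bundle methods [20].

**Lemma 2 (Local solver).** Let $h$ be a known $\mu$-strongly convex function on $\mathbb B$, with $\mu\le1$. Using $O(1/(\mu\delta^2))$ evaluations, device $n$ finds an affine $\ell\le F_n$ such that the minimizer $u$ of $\ell+h$ satisfies $F_n(u)\le\ell(u)+2\delta$.

*Proof.* Start from any oracle answer $\ell$. Query the minimizer $u$ of $\ell+h$, and call the answer $\ell'$. If $\ell'(u)\le\ell(u)+\delta$, stop. Otherwise replace $\ell$ by $\ell+\tau(\ell'-\ell)$, with $\tau=\mu\delta/4$. By strong convexity, $\min(\ell+h)$ grows by at least
$$\min_{r\ge0}\{\mu r^2/2+\tau\delta-2\tau r\}=\mu\delta^2/8.$$
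This minimum never exceeds $\min(F_n+h)$, and it starts within $4+\delta$ of that value. ∎

Apply Lemma 2 to the problems in (2) and (8). Replacing $F_n$ by $\ell$ in (2) gives a convex minorant of $f_n$. Fixing $u$ and replacing $F_n(u)$ by $\ell(u)+2\delta$ in (8) gives a convex minorant of $f_n^*$. Both are accurate to $2\delta/N$ at the query, and so are their tangent planes.

After the change of variables, the devices can therefore produce affine minorants of $\varphi$, at polynomial cost, with total error
$$\bar\delta=4\delta/\sigma^2\le8\gamma\delta/\epsilon.$$
In particular, $4\bar\delta+2\le\Delta$.

**Lemma 3 (Reflection).** Suppose that $p^t=(x^t,y^t)$ satisfies $x^t+y^t=s_t$, and that $s_{t+1}$ is the reflection of $x^t-y^t$ across $\mathcal L$. Then for every $p'=(x',y')\in\mathcal M$,
$$\sum_{t=1}^R\big(\pi(p^t)-[p',p^t]\big)\le\tfrac14\|s_1-x'-y'\|^2.$$

*Proof.* The reflection maps $x'-y'$ to $s'=x'+y'$. Each summand therefore equals
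$$\pi(p^t-p')=\tfrac14\big(\|s_t-s'\|^2-\|s_{t+1}-s'\|^2\big),$$
and the sum telescopes. ∎

**Lemma 4 (Mixing).** If $\mathcal S$ is empty, the server can find $p\in\mathcal M$ and $A$ with $\Phi(p,A)\le\gamma-\Delta$, without further evaluations.

*Proof.* Consider two columns and a weight $\tau\in[0,1]$. Diagonalize $A_1A_1^\top$ and $A_2A_2^\top$ simultaneously by congruence, block by block. We may then assume $A_i=WE_i$, with $E_i$ positive diagonal.

Put $E=\tau E_1+(1-\tau)E_2$. Entrywise, $E^{-1}\le\tau E_1^{-1}+(1-\tau)E_2^{-1}$. Convexity of $f$ and $f^*$, and monotonicity in the covariance, give
$$\Phi\big(\tau a_1+(1-\tau)a_2,\,WE\big)\le\tau c_1+(1-\tau)c_2.$$
By induction, any finite convex combination of columns yields a column.

The set $\mathcal S$ is an intersection of closed half-spaces. Finitely many of those from $\mathcal T(0,1)$ already have a bounded intersection. By compactness, some finite subfamily has empty intersection. Farkas' lemma gives convex weights $\tau_i$ such that $[p',\sum_i\tau_ia_i]=0$ for all $p'\in\mathcal M$, and $\sum_i\tau_ic_i<\gamma-\Delta$. The first property means that $\sum_i\tau_ia_i\in\mathcal M$. ∎

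**Lemma 5 (Learning a tube).** Let $\rho\ge1$ and $\|p_1\|\le C\gamma/\kappa$. In one round with polynomially many evaluations, the server learns numbers $c(a,A)$ with
$$\Phi(a,A)\le c(a,A)\le\Phi(a,A)+\Delta\qquad\text{for all }(a,A)\in\mathcal T(p_1,\rho).$$
The failure probability can be made any inverse polynomial.

*Proof.* Place polynomially many centers $a_0$ along the axis of the tube, at spacing $\kappa$. For each center, the devices evaluate $\varphi$ at $m$ independent points $a_0+(Z,Z')$.

Suppose $\|a-a_0\|\le3\kappa$ and $\|A-I\|_F\le\kappa$. Then $\Phi(a,A)=\mathbb E[\zeta_{a,A}\,\varphi(a_0+(Z,Z'))]$, where $\zeta_{a,A}$ is the Gaussian likelihood ratio given $\xi$ and $\xi'$. Its fourth moment is at most $C$. Truncating it at a polynomial level $M$ changes the expectation by at most $C\|\varphi\|_{L_2}/M\le1/2$.

The functions $\ln\zeta_{a,A}$ are quadratic polynomials in $(z,z',1/\xi,1/\xi')$. Hence the truncated ratios, and their products with $\varphi$, form VC-subgraph classes of index $O(D^2)$. Their envelopes $M$ and $M|\varphi|$ have polynomial $L_2$ norms. For such a class, the expected uniform deviation of the empirical mean is at most $CD/\sqrt m$ times that norm [22, Sections 2.6 and 2.14].

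Take $m$ polynomial and apply Markov's inequality. Outside an event of the required small probability, all these deviations are at most $1/2$. In particular, the weights average at most $2$. So the oracle errors contribute at most $2\bar\delta$, however they are chosen. The estimate is within $2\bar\delta+1$ of $\Phi$, and adding this amount gives $c$. ∎

The next lemma is the central step. It shows that $f$ and $f^*$ cannot both be sharply curved near a point at which the price set survives.

**Lemma 6 (Shrinking the price set).** There is an absolute constant $C_1\ge1$ with the following properties.

1. After learning $\mathcal T(0,1)$, every $p'\in\mathcal S$ satisfies $\|p'\|\le C_1\gamma/(2\kappa)$.
2. Suppose in addition that $\operatorname{diam}\mathcal S\le\rho$, $\rho\ge1$ and $p_1\in\mathcal S$. After learning $\mathcal T(p_1,\rho)$, the diameter is at most $\rho/2+C_1\Delta/\kappa$.

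*Proof.* On every learned tube, each $p'\in\mathcal S$ satisfies
$$\Phi(a,A)-[p',a]\ge\gamma-2\Delta.\tag{10}$$
Applying (9) to $\varphi-\pi\ge0$ gives $\Phi(u,I)\le C\gamma$ for $\|u\|\le\kappa$. Together with (10), this proves part 1.

For part 2, take $p',p''$ in the new price set and let $\bar p$ be their midpoint. Put $\Delta_1=4\Delta/\kappa$, so that $\Delta_1^2\ge L\gamma$.

*Step 1: a nearly stationary point.* Define $\mathsf n(t,u,A)=\rho|t|+\|u\|+\|A-I\|_F$. Over the set $\mathsf n\le\kappa$, minimize
$$\Phi(a,A)-[\bar p,a]+\Delta_1\mathsf n(t,u,A),\qquad\text{where }a=t\bar p+u.$$
This set lies in the tube, because $\|\bar p-p_1\|\le\rho$. The objective is at most $\gamma$ at $(0,0,I)$. By (10), a minimizer has $\mathsf n\le\kappa/2$, so it is interior. It also satisfies
$$\Phi(a,A)-[\bar p,a]\le\gamma.\tag{11}$$

At this minimizer write $a=(x,y)$, and define
$$Y=\nabla f(x+AZ),\qquad X=\nabla f^*(y+A^{-\top}Z'),\qquad e=(\mathbb EX,\mathbb EY)-\bar p,$$
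$$U=\mathbb E[A^\top YZ^\top],\qquad V=\mathbb E[A^{-1}XZ'^\top].$$
Gaussian integration by parts gives $U=\mathbb E[\xi^2A^\top\nabla^2f(x+AZ)A]$, and similarly for $V$. So both matrices are block diagonal and positive semidefinite.

Now vary $u$, then $t$, and then $A$ in a direction $AE$ with $E$ symmetric and block diagonal. The derivative of $\Phi$ in the last case is $\operatorname{tr}E(U-V)$. Minimality gives
$$\|e\|\le\Delta_1,\qquad|[e,\bar p]|\le\Delta_1\rho,\qquad\|U-V\|_F\le2\Delta_1.\tag{12}$$

*Step 2: a bound on the curvature.* We have $|t|\le1$, $\|u\|\le\kappa$, and $\kappa\|\bar p\|\le C\gamma$. By (7), (11) and $\varphi\ge\pi$,
$$\operatorname{tr}U+\operatorname{tr}V\le L\big(\gamma+[\bar p,a]-\pi(a)\big)=L\big(\gamma+(1-t)[\bar p,u]-\pi(u)\big)\le CL\gamma.$$

Since $\nabla f(X)=y+A^{-\top}Z'$, monotonicity of $\nabla f$ shows that
$$Q=\langle Y-y-A^{-\top}Z',\ x+AZ-X\rangle\ge0.$$
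By the independence of $Z$ and $Z'$, and by (12),
$$\mathbb EQ=\operatorname{tr}U+\operatorname{tr}V-\pi\big((1-t)\bar p+e-u\big)\le C(\Delta_1^2+\Delta_1\rho).$$

Let $v$ be a unit vector. Multiply $Q$ by $\langle v,Z\rangle\langle v,Z'\rangle$ and take expectations. Every term that depends on at most one of $Z,Z'$ vanishes, which leaves
$$\mathbb E\big[Q\langle v,Z\rangle\langle v,Z'\rangle\big]=-v^\top UVv-(\mathbb E\xi^2)^2.$$
By (9), it follows that $v^\top UVv\le CL\,\mathbb EQ+1$.

Let $\Lambda=\max(\|U\|,\|V\|)$, and let $v$ be a corresponding unit eigenvector. By (12), $v^\top UVv\ge\Lambda(\Lambda-2\Delta_1)$. Therefore
$$\kappa\Lambda\le C\big(\Delta_1+\sqrt{\Delta_1\rho}\big).\tag{13}$$

*Step 3: from curvature to diameter.* Since $\xi\ge1$, the Hessian of $\Phi(\cdot,A)$ at $a$ has norm at most $C\Lambda$. Apply (9) to the nonnegative second directional derivatives of $\varphi$. This bounds the Hessian norm by $C\Lambda+1$ within distance $\kappa$ of $a$.

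Choose a unit vector $w$ with $[p'-p'',w]=\|p'-p''\|$. Add (10) for $p'$ at $a+\kappa w$ to (10) for $p''$ at $a-\kappa w$, and use (11). The result is
$$\kappa\|p'-p''\|-4\Delta\le\Phi(a+\kappa w,A)+\Phi(a-\kappa w,A)-2\Phi(a,A)\le\kappa^2(C\Lambda+1).$$
By (13), $\|p'-p''\|\le C(\Delta_1+\sqrt{\Delta_1\rho})\le\rho/2+C\Delta_1$. ∎

**Lemma 7 (Centered columns).** Let $s\in\mathbb R^D$ have polynomial norm. In one round with polynomially many evaluations, the devices find $p=(x,y)$ and $S$ such that
$$x+y=s,\qquad\Phi(p/2,S)\le\tfrac12\pi(p)+\tfrac58\gamma+\Delta,\qquad\|x-y\|^2\le\|s\|^2+12\gamma.$$
The failure probability can be made any inverse polynomial.

*Proof. Step 1: existence for a given $y$.* We first show that for every $y$ there are $x$ and a block-diagonal $A\succ0$ with
$$\mathbb E\big[f(x+3AZ)+f^*(y+3A^{-1}Z')\big]\le\langle x,y\rangle+\gamma/4.\tag{14}$$
It suffices to work in one block. Put $\tau=\gamma/(16N)$ and $u_0=\nabla f_n^*(y)$, and define
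$$k(u)=f_n(u)+f_n^*(y)-\langle y,u\rangle\ge0,\qquad\mathcal K=\{k\le\tau\}.$$

Take $x$ and $A$ from (6), replacing $A$ by $(AA^\top)^{1/2}$. Scale $A$ so that the first factor in (6) equals $1/(C_2\sqrt L)$, for a large absolute constant $C_2$. Since $\tau=dL^{\nu+2}/16$ and $L$ is large, the second factor is at most $\tau/(C_2\sqrt L)$.

A nonnegative sublinear function has Lipschitz constant at most $\sqrt{2\pi}$ times its Gaussian mean. Moreover, $\xi\le\mathrm e$ with probability $1-e^{-L}$. Write $v=3A^{-1}Z'$. By Gaussian concentration, with probability $1-Ce^{-L}$,
$$x+3AZ\in\mathcal K,\qquad h_{\mathcal K-x}(\pm v)\le\tau/2.$$

On this event, $\langle v,u-u_0\rangle\le\tau$ for $u\in\mathcal K$. For $u\notin\mathcal K$, the point $u_0+\frac\tau{k(u)}(u-u_0)$ lies in $\mathcal K$, so $\langle v,u-u_0\rangle\le k(u)$. Hence
$$f_n^*(y+v)-f_n^*(y)-\langle u_0,v\rangle=\sup_u\{\langle v,u-u_0\rangle-k(u)\}\le\tau.$$

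The body $\mathcal K$ lies between the balls of radii $\sqrt{2\tau/K}$ and $\sqrt{2\tau K}$ about $u_0$. It follows that $\|A\|,\|A^{-1}\|\le K^C$. Thus both $k(x+3AZ)$ and the quantity just displayed are tame, and the rare event contributes at most $1$ to their total expectation. Each block contributes at most $2\tau+1\le\gamma/(4N)$, which proves (14).

*Step 2: a convex local problem.* For symmetric block-diagonal $S$ with $\frac12I\preceq S\preceq2I$, let
$$\Psi(p,S)=\mathbb E\big[f(x/2+SZ)+f^*\big(y/2+(\tfrac52I-S)Z'\big)\big],\qquad\psi(p)=2\min_S\Psi(p,S).$$
Both functions are finite and convex. The matrices $S^{-1}$ and $\frac52I-S$ commute, and $S^{-1}\preceq\frac52I-S$. Hence $\Phi(p/2,S)\le\Psi(p,S)$.

Average (14) with $\Phi(0,I)\le\gamma$. By convexity, the noise matrices become $\frac12I+\frac32A$ and $\frac12I+\frac32A^{-1}$. Let $S$ equal $2$ on the eigenspaces where $A\ge1$, and $1/2$ on the others. The two noise matrices then dominate $S$ and $\frac52I-S$, and they commute with them. Thus
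$$\text{for every }y\text{ there is }x\text{ with }\psi(x,y)\le\langle x,y\rangle+\tfrac54\gamma.\tag{15}$$

*Step 3: prescribing $x+y$.* We follow the convex-analytic proof of Minty's theorem [21]. On the affine space $x+y=s$, the function $\psi-\pi$ is strongly convex. Let $p$ be its minimizer there.

By optimality, there is $p'=(x',y')$ with $\psi(a)\ge\psi(p)+[p',a-p]$ for all $a$, and with $x'-x=y'-y$. The last equality gives $\pi(p-p')\ge0$. Choose $a=(x'',y')$ as in (15). Then $\pi(a-p')=0$, and so
$$\psi(p)\le\pi(a)-[p',a]+[p',p]+\tfrac54\gamma=\pi(p)-\pi(p-p')+\tfrac54\gamma\le\pi(p)+\tfrac54\gamma.$$
Hence the minimum of $\Psi-\pi/2$ subject to $x+y=s$ is at most $\frac58\gamma$.

*Step 4: computing the minimum.* We have $\Psi\ge\varphi(p/2)\ge\pi(p)/4$. So any feasible point with objective at most $\frac58\gamma+\Delta$ has $-\pi(p)\le3\gamma$. This is the claimed bound on $\|x-y\|$. It also confines the minimizer to a known ball of polynomial radius.

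The problem separates over devices. Each device runs projected stochastic gradient descent, with fresh noise at each step and the affine minorants from Lemma 2. By smoothness, their slopes are within $\sqrt{2K\bar\delta}$ of the true gradients. They therefore have polynomial second moments.

Apply the regret bound of online gradient descent to these minorants. The error of the averaged iterate is at most $\bar\delta$, plus the average regret, plus a martingale average. After polynomially many steps, Markov's and Chebyshev's inequalities bound the last two terms by $1$ with the required probability. Finally, $\bar\delta+1\le\Delta$. ∎

### C. Main Results

**Initialization.** From (2) and (8),
$$f_n(x)\le\frac{F_n(0)}N+\frac{\|x\|^2}{2\lambda},\qquad f_n^*(y)\le\frac{1-F_n(0)}N+\frac1{2\lambda}+\lambda\|y\|^2.$$
Since $\mathbb E\xi^2\le2$, we get $\Phi_\sigma(0,\sqrt\lambda I)\le1+N/(2\lambda)+3D\Gamma/\gamma$. This is at most $\Gamma$ for $\Gamma=4N/\lambda$, so (4) holds initially.

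**One stage.** By Lemma 6, step (b) ends with $\operatorname{diam}\mathcal S\le\rho\le3C_1\Delta/\kappa$. Suppose some $p'$ remains in $\mathcal S$ after the $R=\lceil\rho^2/\gamma\rceil$ rounds of step (c).

The map $(x,y)\mapsto x+y$ is an isometry on $\mathcal M$, so $\|s_1-x'-y'\|\le\rho$. By Lemmas 3 and 7, the average of $c-[p',a]$ over the columns of step (c) is at most
$$\frac{\rho^2}{8R}+\frac58\gamma+\Delta\le\frac34\gamma+\Delta<\gamma-\Delta.$$
This contradicts $p'\in\mathcal S$. So $\mathcal S$ is empty, and Lemma 4 provides the next state. Decreasing $\sigma$ does not increase (3), so (4) is preserved. The vectors $s_t$ keep polynomial norm, because $\|s_{t+1}\|^2\le\|s_t\|^2+12\gamma$.

**Number of rounds.** There are $O(L\gamma/\Delta)$ stages. Each takes $O(L+L\Delta^2/\gamma)=O(L\Delta^2/\gamma)$ rounds. The total is
$$O(L^2\Delta)=\widetilde O\big(\sqrt D+D\delta/\epsilon\big).$$
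By a union bound, all calls to Lemmas 5 and 7 succeed with probability at least $2/3$.

**Accuracy.** At termination, $x=(w,\dots,w)$, $\sum_ny_n=0$, and $f(x)+f^*(y)\le\epsilon/2$. Let $\hat w$ be the projection of $w$ onto $\mathbb B$. For $u\in\mathbb B$ we have $F_n(u)\ge F_n(\hat w)-\|w-u\|$, so (2) gives $f(x)\ge F(\hat w)-\lambda/(2N)$. Also,
$$f^*(y)\ge-f(w^*,\dots,w^*)\ge-F^*-N\lambda/2.$$
Hence $F(\hat w)-F^*\le\epsilon/2+N\lambda=\epsilon$.

**The bound $\lceil1/\epsilon\rceil$.** Here we use the original coordinates, with $f(x)=\sum_nF_n(x_n)$ on $\mathbb B^N$ and $s_1=0$. In round $t$, device $n$ applies Lemma 2 with $h(u)=\frac12\|u-s_{t,n}\|^2$. It sets $x_n^t=u$ and $y_n^t=s_{t,n}-u$. The point $u$ also minimizes $\ell-\langle y_n^t,\cdot\rangle$ on $\mathbb B$, so $\varphi(p^t)\le\pi(p^t)+2N\delta$.

The server reflects as in Lemma 3. After $R$ rounds, the average $\bar p=(\bar x,\bar y)$ satisfies
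$$\varphi(\bar p)-[p',\bar p]\le2N\delta+\frac{\|p'\|^2}{4R}\qquad\text{for all }p'\in\mathcal M.$$

Output $\hat w=\frac1N\sum_n\bar x_n$. Choose subgradients $g_n\in\partial F_n(\hat w)$ of norm at most one, and let $\bar g$ be their mean. Take $x_n'=w^*$ and $y_n'=g_n-\bar g$. Then $\|p'\|^2\le2N$, and
$$f(\bar x)-\langle y',\bar x\rangle\ge NF(\hat w),\qquad f^*(\bar y)-\langle x',\bar y\rangle\ge-NF^*.$$
Therefore $F(\hat w)-F^*\le2\delta+1/(2R)$, which is at most $\epsilon$ for $R=\lceil1/\epsilon\rceil$. ∎
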